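# Polynomial-Time Self-Training under Support Isolation for Halfspaces and Bounded Networks at a Fixed Expansion Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised learning with support isolation, in which a deterministic filter decides which instances receive labels. Expansion and separation allow labels to be carried into the rejected region. However, published guarantees either lose a factor of at least two in every round of self-training or assume that a nonconvex objective has been minimized. We give a self-training algorithm that reaches error $\varepsilon$ in time polynomial in the dimension and $1/\varepsilon$, for every fixed expansion factor $c\in(1,2)$. The degree of the polynomial does not depend on how many paces the labels must travel.

We assume that, apart from mass $\mu$, a model separates the classes by a gap that exceeds the expansion radius by a fixed factor. The model may be a halfspace, any boundary in an unknown subspace of fixed dimension, or a network of fixed depth with bounded weight norms and bounded activations. The smaller class must have a constant prior or a constant acceptance rate. Every $\varepsilon$ between $200\mu/(c-1)$ and a constant fraction of each class's labeled mass is attainable. The lower end is optimal up to an absolute constant.

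## 1 Introduction

When a treatment rule or a screening model decides which cases are followed up, labeled and unlabeled data have disjoint supports. Xie, Sun and Li [1] call this *support isolation*. They assume that each class expands by a factor $c$ under neighborhoods of radius $r$, and they move labels outward in paces shorter than the margin. Their analysis, for linear models, multiplies the error bound by at least two at each pace. Roughly $T=\log(1/(p\varepsilon))/\log c$ paces are needed to get from a labeled mass $p$ to all but $\varepsilon$ of a class.

Wei et al. [2] and Cai et al. [3] avoid this loss by analyzing a global minimizer of a consistency objective, whose error is $O(\mu/(c-1))$. They give no efficient way to find that minimizer. This leaves a basic question: *can the guarantee promised by expansion be attained in polynomial time?*

Two natural approaches run into difficulty. Matching nearby sample points fails because, in high dimension, a sample of polynomial size typically contains no two points within one pace. Replacing the model by a polynomial makes the objective convex, but the degree then grows with the accuracy, and so does the exponent of the dimension.

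We never ask for more than constant accuracy. Instead, we apply a constant-accuracy learner to the small subsets on which the current model is inconsistent. Such subsets need not expand and may have heavy tails. However, expansion places a subset of mass $\varepsilon$ within Wasserstein distance $O(\log(1/\varepsilon))$ of its class. A kernel can absorb a displacement of that length at cost $e^{O(\log(1/\varepsilon))}$, which is polynomial.

Our contributions are the following, under the assumptions of Section 2.

1. We give a round of self-training that halves any sufficiently small pseudo-label error, up to a floor of order $\mu/(c-1)$. It works for every fixed $c\in(1,2)$, however close to one (Theorem 3.5).
2. We obtain a polynomial-time learner under support isolation with error of optimal order (Theorem 3.6 and Proposition 3.7). It covers nonlinear and deep models and assumes no parametric form for the class distributions.

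## 2 Problem Setup

Let $(X,Y)\sim P$ on $\mathbb R^d\times\{\pm1\}$. Write $P_y$ for the law of $X$ given $Y=y$, $\pi_y$ for the class priors, and $\pi=\min_y\pi_y$. A filter $S=S(X)\in\{0,1\}$ decides whether the label is shown, so the learner receives independent copies of $(X,S,SY)$.

We measure length in units of $r$. Thus $\mathcal N(V)$ is the set of points within Euclidean distance $1$ of a point of $V$. Let $\operatorname{clip}(t)=\max(-1,\min(1,t))$.

**Assumption 2.1** (Expansion). For some $c\in(1,2)$, both classes satisfy $P_y(\mathcal N(V))\ge cP_y(V)$ for every Borel set $V$ with $P_y(V)\le1/2$.

**Definition 2.2** (Compressible model). A function $F:\mathbb R^d\to[-1,1]$ is *$\mathsf m$-compressible* if the following holds for every distribution $Q$ and every $\delta>0$. There are a matrix $\Pi$ with at most $\mathsf m(\delta)$ orthonormal rows and an $\mathsf m(\delta)$-Lipschitz function $\Psi$ such that $\mathbb E_Q|F(x)-\Psi(\Pi x)|\le\delta$.

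**Assumption 2.3** (Separation). There is an $\mathsf m$-compressible, $L$-Lipschitz function $F$, with $L<2$, such that $P(F(X)\ne Y)\le\mu$.

**Assumption 2.4** (Filter). For both classes, $P(S=1,Y=y)\ge p$. The smaller class $y$ satisfies $\max\{\pi_y,\,P(S=1\mid Y=y)\}\ge p_0$.

The parameters $c,L,\mathsf m,p_0$ are fixed and known. Every "constant", every $C$, and the degree of every polynomial may depend on them, but not on $d,p,\mu,\varepsilon$. The filter is otherwise arbitrary.

*Remark 2.5* (Models). Assumption 2.3 asks for a gap of width $2/L>1$. It strengthens the separation assumption of [1] mainly by requiring a compressible separator. It covers three families.

- **Halfspaces.** Take $F=\operatorname{clip}(\langle w,x\rangle+b)$ with $\|w\|\le L$.
- **Arbitrary boundaries in an unknown subspace.** Suppose that, after mass $\mu$ is removed, the classes project to sets $E_\pm\subset\mathbb R^m$ at distance at least $2/L$, with $m$ fixed. Take $F=\operatorname{clip}(L\operatorname{dist}(\Pi x,E_-)-1)$.
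- **Bounded networks.** Take any $L$-Lipschitz network of fixed depth and any width whose activations are $1$-Lipschitz with values in $[-1,1]$. The incoming weights of a unit must have bounded $\ell_2$ norm in the first layer and bounded $\ell_1$ norm afterwards. Appendix A.1 verifies compressibility.

*Remark 2.6* (Distributions). A class with Poincaré constant $C_P$ satisfies Assumption 2.1 with $c=\min\{3/2,\,1+1/(4C_P)\}$ (Appendix A.1). By the resolution of the Kannan–Lovász–Simonovits conjecture [20], this includes all log-concave classes whose covariance has bounded operator norm.

## 3 Self-Training on Rare Subsets

### 3.1 Framework

Let $Z,Z_0,Z_1,\dots$ be independent standard Gaussian vectors. Each example receives a *cloud* of augmented copies $X_j=X+\sigma Z_j$, $0\le j\le M$. For $h:\mathbb R^d\to\{\pm1\}$ define

$$\mathrm{Err}(h)=P(h(X_0)\ne Y),\qquad D(h)=P\big(h(X_0),\dots,h(X_M)\text{ are not all equal}\big).$$

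Thus $\mathrm{Err}(h)$ is the error of the randomized classifier $x\mapsto h(x+\sigma Z)$, and $D(h)$ measures its inconsistency.

In a round of self-training, each example carries a pseudo-label $\hat Y\in\{\pm1\}$ and a weight $A\in[1,\Lambda]$. For $g:\mathbb R^d\to[-1,1]$ and $1\le j\le M$, set

$$\ell_j(g)=\Lambda\,|g(X_j)-g(X_0)|+A\,|g(X_0)-\hat Y|. \tag{1}$$

The round ignores losses below $1/4$ and concentrates on pairs $(X_0,X_j)$ whose loss has been larger.

**Algorithm 1** (One round).

For $t=1,\dots,N$:

1. Give pair $j$ of each cloud the score $\exp\big(\theta\sum_{t'<t}(\ell_j(g_{t'})-\tfrac14)\big)$. Give an extra option, "skip", the score $1$. Normalize to probabilities $q_t(j)$.
2. Sample pairs from fresh examples according to $q_t$.
3. Fit $g_t$ to the sampled pairs under loss (1), to constant accuracy.

Let $f=N^{-1}\sum_tg_t$. Return $h=\operatorname{sign}(f-\tau)$, where $\tau\in[-\frac12,\frac12]$ minimizes the empirical inconsistency.

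Section 4 specifies $N$, $\theta$ and the fitting step.

### 3.2 Theoretical Analysis

Write $P^\varsigma$ and $P_y^\varsigma$ for the laws of $X+\varsigma Z$. Two Gaussians with covariance $\varsigma^2I$ and centers at most $1$ apart share mass at least

$$\kappa_\varsigma=P\big(|N(0,1)|\ge1/(2\varsigma)\big)=\exp\big(-(1+o(1))/(8\varsigma^2)\big)\qquad(\varsigma\to0).$$

**Lemma 3.1.** *There are constants $\gamma\in(0,1/2)$ and $\beta>1/8$ such that $F^\circ=\operatorname{clip}(F/\gamma)$ satisfies*

$$P\big(F^\circ(x+\varsigma Z)\ne F(x)\big)\le e^{-\beta/\varsigma^2}$$

*whenever $|F(x)|=1$ and $\varsigma$ is below a constant. For every $\nu$ below a constant, one can choose $\sigma\le1$ and $M\in[1/\nu,\nu^{-C}]$ so that $\kappa_\sigma\ge4/M$ and $F^\circ=Y$ on the whole cloud with probability at least $1-\mu-\nu$.*

So augmentation can connect neighbors while rarely crossing the gap. We fix such $\nu,\sigma,M$ from now on and put $\xi=\mu+4\nu$. The proof is in Appendix A.2.

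**Lemma 3.2.**

*(a) Let $0\le\varsigma\le1$. Under $P_y^\varsigma$, every $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-t/C}$. Every probability measure $Q\le KP_y^\varsigma$ satisfies $W_1(Q,P_y^\varsigma)\le C\ln(2K)$.*

*(b) Let $\Gamma_\varsigma=81/((c-1)^2\kappa_\varsigma)$. For every $g\in L^2(P_y^\varsigma)$,*

$$\operatorname{Var}_{P_y^\varsigma}g\le\Gamma_\varsigma\,\mathbb E_{X\sim P_y}\operatorname{Var}_Z g(X+\varsigma Z).$$

*(c) For every $h$ there are signs $s_+,s_-$ with $P(h(X_0)\ne s_Y)\le4D(h)/(c-1)+2\nu$.*

These are the only consequences of expansion that we use. The proof is in Appendix A.3.

Call the data *centered* if both class means have norm at most $C\ln M$. Section 4 shows how to reduce to this case. The next two lemmas concern an arbitrary rare subset of centered data.

**Lemma 3.3.** *Suppose the data are centered. For each constant $\eta>0$ there is a constant $s$ with the following property. If $\varsigma\le1$ and $Q\le M^2P^\varsigma$ is a probability measure, there are maps $u,a,b$ with $x=u(x)+a(x)+b(x)$ and*

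$$\mathbb E_Q\|u\|\le U:=C\ln M,\qquad \mathbb E_Q\,\psi(a)\le\mathbb E\,\psi(sZ),\qquad \mathbb E_Q\,bb^\top\preceq\eta^2I$$

*for every convex $\psi$ of polynomial growth.*

The rarity of the subset affects only the length of $u$. The other two parts have constant scale in every direction. The proof is in Appendix B.1.

**Lemma 3.4.** *Suppose the data are centered, and let $\delta>0$ be a constant. Given samples from $Q$ as in Lemma 3.3, one can compute in time $\mathrm{poly}(d,M)$ a kernel that can be evaluated in that time. Its feature map satisfies $\|\phi\|\le1$. With high probability, some $w$ with $\|w\|\le B=\mathrm{poly}(d,M)$ satisfies*

$$\mathbb E_Q\big(F^\circ(x)-\langle w,\phi(x)\rangle\big)^2\le\delta .$$

This is the central step: fitting remains polynomial on every subset of inverse-polynomial mass. The proof is in Appendix B.2. Throughout, "with high probability" means that any failure probability $\varrho$ can be achieved at a cost polynomial in $1/\varrho$.

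**Theorem 3.5** (One round). *Suppose Assumptions 2.1 and 2.3 hold and the data are centered. Let $\Lambda\ge1$ be a constant. Suppose $(\hat Y,A)$ can be generated in polynomial time from the observed example, and let $e=\mathbb E[A\,\mathbf 1\{\hat Y\ne Y\}]$. With high probability, Algorithm 1 returns in time $\mathrm{poly}(d,1/\nu)$ a function $h$ with*

$$\max\big\{\Lambda D(h),\ \mathbb E[A\,\mathbf 1\{h(X_0)\ne\hat Y\}]\big\}\le8e+16\Lambda\xi. \tag{2}$$

*In particular, if $A=1$, $\Lambda=64/(c-1)$, $e\le\pi/20$ and $\xi\le(c-1)\pi/2600$, then*

$$\mathrm{Err}(h)\le\frac e2+\frac{65\,\xi}{c-1}\le\frac\pi{20}. \tag{3}$$

Inequality (3) has the form of the one-step bound in [1, Theorem 3.5], with an amplification replaced by a contraction. The proof is in Appendix C.1. Iterating it gives the main result.

**Theorem 3.6** (Main theorem). *There is a constant $\varepsilon_0=\varepsilon_0(c,L,\mathsf m,p_0)>0$ with the following property. Suppose Assumptions 2.1, 2.3 and 2.4 hold and*

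$$\frac{200\,\mu}{c-1}\le\varepsilon\le\varepsilon_0\,p,\qquad\varepsilon>0.$$

*Then Algorithm 2 uses $\mathrm{poly}(d,1/\varepsilon)$ samples and time. With probability at least $0.99$, it returns a randomized classifier whose error on the whole population is at most $\varepsilon$.*

When $\mu=0$, every error $\varepsilon$ is therefore reachable in time $\mathrm{poly}(d,1/\varepsilon,1/p)$. In terms of paces this is $d^{O(1)}2^{O(T)}$. The proof is in Appendix C.2.

**Proposition 3.7.** *Let $c\in(1,2)$ and $0<\mu\le(c-1)/4$. Every learner, with any sample size, has expected error at least $\mu/(4(c-1))$ on some instance satisfying the assumptions with a halfspace, $L=1$ and $p=p_0=3/8$.*

The error floor in Theorem 3.6 is thus optimal up to an absolute constant. The proof is in Appendix C.3.

## 4 Implementation

We count arithmetic operations and Gaussian draws. The convex programs below are explicit and bounded, and every use tolerates inverse-polynomial error. For readability we treat their solutions as exact.

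**Subset selection.** Algorithm 1 runs the Hedge algorithm [12] separately in each cloud. Pair $j$ has gain $\ell_j(g_t)-\frac14$, and "skip" has gain $0$. Take $N=O(\nu^{-2}\ln M)$ and the standard step size $\theta$, so that the average regret is at most $\Lambda\nu$ for every sequence of gains.

Let $\omega_t=\mathbb E\sum_{j\ge1}q_t(j)$ be the selected mass. By sampling, we certify either $\omega_t\le2\nu$ or $\omega_t\ge\nu$. In the first case, set $g_t=0$.

In the second case, sample pairs by rejection. Let $Q$ be the average of the laws of the two endpoints of a selected pair. Apply Lemma 3.4 to $Q$ with $\delta=(32\Lambda)^{-2}$. Minimize (1) over $\|w\|\le B$ by stochastic subgradient descent, to excess risk $1/8$. Set $g_t=\operatorname{clip}\langle w,\phi\rangle$.

**Initial pseudo-labels.** We try three starts, two for a rare class and one for classes of comparable size.

- *Rare start for class $y$.* Let $\Lambda=1280/((c-1)p_0)$. Give accepted examples of class $y$ the pair $(\hat Y,A)=(y,\Lambda)$, and all other examples $(-y,1)$. Run Algorithm 1.
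- *Spectral start.* Apply Lemma 3.4 to $P^{\sigma_0}$ at a constant noise level $\sigma_0$. Let $g$ be the top empirical eigenfunction of the quadratic form
$$\mathcal Q(g)=\operatorname{Var}_{P^{\sigma_0}}g-\lambda\,\mathbb E\operatorname{Var}_Zg(X+\sigma_0Z).$$
Threshold $g(x+\sigma_0Z)$ at its empirical mean. Keep this classifier and its negation. The constants are fixed in Appendix C.2.

**Algorithm 2** (Learning under support isolation).

1. Set $\nu=(c-1)\varepsilon/2000$ and choose $\sigma,M$ by Lemma 3.1.
2. Estimate the means of the accepted examples of the two classes. If they are more than $C\ln M$ apart, return their perpendicular bisector. Otherwise move the origin to one of them.
3. From each start, run $\lceil\log_2(1/\nu)\rceil+1$ rounds of Algorithm 1 with $A=1$ and $\Lambda=64/(c-1)$. Each round takes its pseudo-labels from the preceding classifier.
4. Keep the outputs whose empirical accuracy is at least $2/3$ on the accepted examples of each class. Return the one with the smallest empirical inconsistency.

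## 5 Related Work

The problem and the idea of training on Wasserstein-controlled subsets come from [1], whose analysis follows Kumar, Ma and Liang [4]. The closest guarantees under expansion are those of [2, 3], which leave optimization aside. An earlier expansion analysis of co-training assumes that confident predictions are correct [5]. Efficient self-training is known for specific families, such as Gaussian mixtures [6] and rotationally symmetric mixtures with a sufficiently accurate initial classifier [7]. We know of no earlier polynomial-time guarantee for general expanding classes, even for halfspaces. Polynomial regression learns halfspaces and functions of few directions under tail assumptions, with a dimension exponent that grows with the accuracy [8, 9].

Several ingredients are borrowed.

- Objective (1) is modeled on flow-based cut improvement [10, 11], and Algorithm 1 on boosting and hard-core arguments [12, 13].
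- The Gaussian overlap argument is that of randomized smoothing [14].
- The kernel for the short part $u$ is due to Shalev-Shwartz, Shamir and Sridharan [15].
- Lemma 3.3 uses the proximal sampling chain [16] and a forward-backward decomposition in the spirit of [17].
- Semidefinite moment certificates are standard in robust statistics [18], and the spectral start resembles spectral contrastive learning [19].

The new steps are Lemmas 3.3 and 3.4, which make rare subsets learnable in polynomial time, and their use to make self-training contract.

## 6 Conclusion

At a fixed expansion rate and for compressible separators, self-training under support isolation attains error of optimal order in polynomial time. The result has three limitations. The degree of the polynomial depends on the fixed parameters and is large, so we make no practical claim. Networks with unbounded activations are not covered in general. Finally, a class that is both rare and rarely accepted falls outside Assumption 2.4, and we leave that case open.

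## A Consequences of the Assumptions

### A.1 The examples

For networks we use Maurey's sampling argument. Let the depth be $J$ and the norm bound be $B_0\ge1$. In each unit above the first layer, replace the weighted sum of inputs by an unbiased average of $n$ sampled inputs, and recurse on those inputs. Since inputs lie in $[-1,1]$, the expected $L^1(Q)$ errors by layer satisfy $e_1=0$ and $e_j\le B_0/\sqrt n+B_0e_{j-1}$.

With $n=\lceil(JB_0^J/\delta)^2\rceil$, some outcome has error at most $\delta$. It is $B_0^J$-Lipschitz and depends on at most $n^{J-1}$ linear forms.

For Remark 2.6 we use the argument of Gromov and Milman. Let $v=P_y(V)\le1/2$ and $v'=P_y(\mathcal N(V))$. The Poincaré inequality for $\min(1,\operatorname{dist}(\cdot,V))$ gives $v(1-v')\le C_P(v'-v)$. Hence $v'\ge3/4$ or $v'\ge(1+1/(4C_P))v$. ∎

### A.2 Proof of Lemma 3.1

Since $L<2$, we can choose $\gamma\in(0,1/2)$ with $\beta=(1-2\gamma)^2/(2L^2)>1/8$. Let $F(x)=y\in\{\pm1\}$. Apply Definition 2.2 with $\delta=\gamma/4$ to the equal mixture of the point mass at $x$ and $N(x,\varsigma^2I)$. This gives

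$$\mathbb E|F(x+\varsigma Z)-F(x)|\le\gamma/2+\varsigma\,\mathsf m(\gamma/4)^{3/2}\le\gamma$$

for small $\varsigma$. So $yF(x+\varsigma Z)$ has mean at least $1-\gamma$. By Gaussian concentration, it falls below $\gamma$ with probability at most $e^{-\beta/\varsigma^2}$.

For the second claim, fix $\alpha\in(1/8,\beta)$ and put $\sigma^2=\alpha/\ln M$. Then $\kappa_\sigma=M^{-(1+o(1))/(8\alpha)}\ge4/M$ for large $M$. The cloud fails with probability at most $\mu+(M+1)M^{-\beta/\alpha}$. Take $M$ to be a sufficiently large constant power of $1/\nu$. ∎

### A.3 Proof of Lemma 3.2

**(a)** Let $f$ be $1$-Lipschitz with median $0$ under $P_y$. We have $\mathcal N(\{f>j+1\})\subset\{f>j\}$, so $P_y(f>j)\le c^{-j}/2$ for integers $j\ge0$. The same holds for $-f$.

For $P_y^\varsigma$, apply this to $x\mapsto\mathbb Ef(x+\varsigma Z)$ and add Gaussian concentration in $Z$. If $Q\le KP_y^\varsigma$, then

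$$\mathbb E_Qf-\mathbb E_{P_y^\varsigma}f\le\int_0^\infty\min(1,KCe^{-t/C})\,dt\le C\ln(2K).$$

Kantorovich duality gives the bound on $W_1$.

**(b)** By density, assume $g$ is bounded. Let $\bar g(x)=\mathbb Eg(x+\varsigma Z)$ and $z(x)^2=\operatorname{Var}_Zg(x+\varsigma Z)/\kappa_\varsigma$. Let $I(x)$ be the closed interval of radius $z(x)$ about $\bar g(x)$.

If $\|x-x'\|\le1$, consider the mean of $g$ under the normalized common part of the two Gaussians. By Cauchy–Schwarz, it lies in both $I(x)$ and $I(x')$. So these intervals meet.

Subtract a constant so that $0$ is a median of $\bar g$. For $\tau>0$, the set $V=\{x:I(x)\subset(\tau,\infty)\}$ has mass at most $1/2$. Moreover, $\mathcal N(V)\setminus V\subset\{x:\tau\in I(x)\}$. Therefore

$$P_y(\bar g>\tau)\le P_y(V)+P_y(\tau\in I)\le\frac2{c-1}P_y(\tau\in I).$$

Argue symmetrically for $\tau<0$ and integrate against $2|\tau|\,d\tau$:

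$$\mathbb E\bar g^2\le\frac8{c-1}\mathbb E\big[z(|\bar g|+z)\big]\le\frac12\mathbb E\bar g^2+\frac{40}{(c-1)^2}\mathbb Ez^2 .$$

The law of total variance completes the proof.

**(c)** Let $q(x)=P(h(x+\sigma Z)=1)$, $V_+=\{q>1-2/M\}$ and $V_-=\{q<2/M\}$. Since $\kappa_\sigma\ge4/M$, no point of $V_+$ is within distance $1$ of a point of $V_-$.

Let $V_0$ be the remaining set. For $x\in V_0$, the cloud is unanimous with probability at most $(1-2/M)^M\le1/2$. Hence $P(X\in V_0)\le2D(h)$.

In class $y$, let $s_y$ be the sign of the heavier of $V_\pm$. By expansion, the lighter set has mass at most $P_y(V_0)/(c-1)$. Thus

$$P(h(X_0)\ne s_Y)\le\frac2M+\Big(1+\frac1{c-1}\Big)2D(h)\le2\nu+\frac{4D(h)}{c-1}.\qquad∎$$

## B Learning on Rare Subsets

### B.1 Proof of Lemma 3.3

**One class.** Let $m_y$ be the mean of $P_y$. Define a stationary chain with $X^{(0)}\sim P_y$ as follows. Observe $O^{(i)}=X^{(i)}+Z^{(i)}$ with fresh standard Gaussian noise. Then draw $X^{(i+1)}$ from the conditional law of the instance given that observation.

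By Lemma 3.2(b) with $\varsigma=1$, conditional expectation from functions of $O^{(i)}$ to functions of $X^{(i)}$ has squared norm at most $1-1/\Gamma_1$ on mean-zero functions. The transition operator is this map composed with its adjoint. So it has norm at most $1-1/\Gamma_1$ on mean-zero functions.

By Lemma 3.2(a), unit linear forms have variance at most $C$. For a large constant $t$, the vector $b=\mathbb E[X^{(t)}\mid X^{(0)}]-m_y$ therefore satisfies $\mathbb E\,bb^\top\preceq\eta^2I$.

Put $x'=X^{(0)}+\varsigma Z$ and

$$a=x'-m_y-b=\mathbb E\big[X^{(0)}-X^{(t)}+\varsigma Z\ \big|\ X^{(0)},Z\big].$$

Each increment can be written as

$$X^{(i)}-X^{(i+1)}=(O^{(i)}-X^{(i+1)})-(O^{(i)}-X^{(i)}).$$

Both bracketed vectors are standard Gaussian, because $(X^{(i+1)},O^{(i)})$ has the same law as $(X^{(i)},O^{(i)})$. So $a$ is a conditional expectation of a sum of $2t$ standard Gaussian vectors and $\varsigma Z$. Whatever their dependence, Jensen's inequality gives

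$$\mathbb E\psi(a)\le\mathbb E\psi((2t+\varsigma)Z)\le\mathbb E\psi(sZ),\qquad s=2t+1.$$

**The rare subset.** Multiplying each $\pi_yP_y^\varsigma$ by $dQ/dP^\varsigma$ gives $Q=\sum_yq_yQ_y$ with $Q_y\le(M^2/q_y)P_y^\varsigma$. Couple $x\sim Q_y$ optimally with $x'\sim P_y^\varsigma$, and put $u=x-x'+m_y$. Then $x=u+a+b$. By Lemma 3.2(a) and centering, the mixture over $y$ satisfies

$$\mathbb E\|u\|\le\sum_yq_y\,C\ln(2M^2/q_y)+C\ln M\le C'\ln M.$$

Finally, replace $u,a,b$ by their conditional expectations given $x$. Jensen's inequality preserves all three bounds. ∎

### B.2 Proof of Lemma 3.4

Put $\delta'=\delta/36$. Expectations are under $Q$.

**Step 1: a smooth target.** Apply Definition 2.2 at accuracy $\gamma\delta'/2$, divide the approximant by $\gamma$, and clip it. We get a matrix $\Pi$ with a constant number $m$ of orthonormal rows, and a function $\Psi_0:\mathbb R^m\to[-1,1]$ with constant Lipschitz bound $L'$, such that $\mathbb E(F^\circ(x)-\Psi_0(\Pi x))^2\le\delta'$.

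Convolve $\Psi_0$ with a narrow Schwartz probability density whose Fourier transform is supported in $[-\Xi,\Xi]^m$, for a constant $\Xi\ge1$. The result $\Psi$ is $L'$-Lipschitz, bounded by $1$, and uniformly within $\sqrt{\delta'}$ of $\Psi_0$. By Bernstein's inequality for band-limited functions, every partial derivative of order $n$ is bounded by $\Xi^n$.

Choose constants in the following order:

- $\eta$ with $5mL'^2\eta^2\le\delta'$;
- $s$ from Lemma 3.3;
- an integer $k\ge1$ with $5(2\Xi^2m^2s^2)^k/k!\le\delta'$.

They can be chosen from the known upper bound on $m$, without knowledge of $\Pi$.

**Step 2: computing a decomposition.** Let $\mathcal W$ be the set of positive semidefinite $d^k\times d^k$ matrices of trace $1$ that are invariant under all permutations of their $2k$ indices. For $W\in\mathcal W$, put $\psi_W(a)=\langle W,a^{\otimes2k}\rangle\ge0$.

This function is convex, since its second derivative in direction $v$ is

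$$2k(2k-1)\,(a^{\otimes(k-1)}\otimes v)^\top W(a^{\otimes(k-1)}\otimes v)\ge0 .$$

Wick's formula gives $\mathbb E\psi_W(sZ)=H$, where $H=(2k-1)!!\,s^{2k}$.

Let $\vartheta=(W,V)$, where $W\in\mathcal W$ and $V$ is a positive semidefinite $d\times d$ matrix of trace $1$. For $z=(u,a,b)$ define

$$\mathcal L(z;\vartheta)=\frac{\|u\|}U+\frac{\psi_W(a)}H+\frac{b^\top Vb}{\eta^2}.$$

This is convex in $z$ and affine in $\vartheta$. The maps of Lemma 3.3 give $\mathbb E\mathcal L\le3$ for every $\vartheta$.

Fix a radius $R$. For $\|x\|\le R$, let $z_\vartheta(x)$ minimize $\mathcal L(\cdot;\vartheta)$ subject to $u+a+b=x$ and $\|u\|,\|a\|,\|b\|\le R$. For $\|x\|>R$, put $z_\vartheta(x)=0$.

A feasible competitor is the decomposition of Lemma 3.3, replaced by $(x,0,0)$ whenever one of its parts is longer than $R$. That event has probability at most $(U+(s+\eta)\sqrt d)/R$. Also $\mathbb E\|x\|^2\le\mathrm{poly}(d,M)$. By Cauchy–Schwarz, a sufficiently large $R=\mathrm{poly}(d,M)$ ensures

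$$Q(\|x\|>R)\le\delta',\qquad\mathbb E\,\mathcal L(z_\vartheta(x);\vartheta)\le4\quad\text{for all }\vartheta.$$

Now run projected online gradient ascent on $\vartheta$. At step $i$, draw a fresh $x_i\sim Q$ and use the payoff $\vartheta\mapsto\mathcal L(z_{\vartheta_i}(x_i);\vartheta)$. The domain is described by semidefinite constraints, has dimension $d^{O(k)}$, and has bounded diameter. The coefficients of the payoffs are bounded in norm by some $G=\mathrm{poly}(d,M)$.

After $n$ steps the average regret is $O(G/\sqrt n)$ [21]. The differences between the payoffs and their conditional expectations form a martingale difference sequence of affine functions. Their average therefore has expected supremum $O(G/\sqrt n)$. The same bound holds for the average of their values at the iterates $\vartheta_i$. For polynomial $n$, with high probability,

$$\frac1n\sum_i\mathbb E\,\mathcal L(z_{\vartheta_i}(x);\vartheta)\le5\quad\text{for every }\vartheta.$$

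Let $(u,a,b)(x)=n^{-1}\sum_iz_{\vartheta_i}(x)$. This map is computable in polynomial time, and $u+a+b=x$ when $\|x\|\le R$. Use convexity, with $W=v^{\otimes2k}$ and $V=vv^\top$. For all unit vectors $v$ simultaneously,

$$\mathbb E\|u\|\le5U,\qquad\mathbb E\langle v,a\rangle^{2k}\le5H,\qquad\mathbb E\langle v,b\rangle^2\le5\eta^2. \tag{4}$$

**Step 3: the features.** Let $R_u=5U/\delta'$ and $E=\{x:\|x\|\le R,\ \|u(x)\|\le R_u\}$. Then $Q(E^c)\le2\delta'$. Put $\phi=0$ outside $E$. On $E$, put

$$\phi(x)=\bigoplus_{i\ge0}\ \bigoplus_{0\le j<k}\ \frac1{\sqrt{2^{i+1}k}}\Big(\frac u{R_u}\Big)^{\otimes i}\otimes\Big(\frac aR\Big)^{\otimes j}.$$

For $x,x'\in E$ the kernel is

$$\langle\phi(x),\phi(x')\rangle=\frac1{2-\langle u,u'\rangle/R_u^2}\cdot\frac1k\sum_{j<k}\Big(\frac{\langle a,a'\rangle}{R^2}\Big)^j .$$

In particular, $\|\phi\|\le1$.

On $E$, replace $\Psi(\Pi x)$ by $\Psi(\Pi u+\Pi a)$. By (4), this costs at most $5mL'^2\eta^2\le\delta'$ in mean square.

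Next, expand in $\Pi a$ about $\Pi u$, keeping the terms of degree less than $k$. The remainder is at most $(\Xi\|\Pi a\|_1)^k/k!$. By (4), its mean square is at most

$$\frac{5(\Xi ms)^{2k}(2k-1)!!}{(k!)^2}\le\frac{5(2\Xi^2m^2s^2)^k}{k!}\le\delta' .$$

The derivative bounds allow each coefficient to be expanded in its full Taylor series in $\Pi u$. So the truncated expansion equals

$$\sum_{i\ge0}\sum_{j<k}\frac1{i!\,j!}\,\nabla^{i+j}\Psi(0)\big[(\Pi u)^{\otimes i},(\Pi a)^{\otimes j}\big]=\langle w,\phi(x)\rangle$$

for a suitable $w$. The tensor $\nabla^n\Psi(0)$ has Euclidean norm at most $(\sqrt m\,\Xi)^n$. Hence

$$\|w\|\le\sqrt{2k}\,\sum_{i\ge0}\frac{(\sqrt{2m}\,\Xi R_u)^i}{i!}\sum_{j<k}\frac{(\sqrt m\,\Xi R)^j}{j!}\le e^{CR_u}(CR)^k .$$

Since $R_u=O(\ln M)$, this is $\mathrm{poly}(d,M)$.

Each of the four approximations costs at most $\sqrt{\delta'}$ in $L^2(Q)$, and discarding $E^c$ costs at most $\sqrt{2\delta'}$. The total is below $6\sqrt{\delta'}=\sqrt\delta$. ∎

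## C Proofs of the Main Results

### C.1 Proof of Theorem 3.5

**Each fit.** All losses lie in $[0,4\Lambda]$. By Lemma 3.1,

$$\mathcal E^\circ:=\mathbb E\max_j\ell_j(F^\circ)\le2e+4\Lambda(\mu+\nu).$$

Condition on $g_1,\dots,g_{t-1}$. Suppose the algorithm certifies $\omega_t\ge\nu$. Each endpoint of a selected pair then has law at most $(M/\nu)P^\sigma\le M^2P^\sigma$, so Lemma 3.4 applies.

Let $\mathbb E_t$ denote expectation over selected pairs. Replacing $F^\circ$ by the approximant of Lemma 3.4 raises $\mathbb E_t\ell$ by at most $4\Lambda\sqrt\delta=1/8$. The loss is convex and $3\Lambda$-Lipschitz in $w$, so stochastic subgradient descent reaches excess risk $1/8$ in polynomial time. Clipping does not increase (1). Thus $\mathbb E_t\ell(g_t)\le\mathbb E_t\ell(F^\circ)+1/4$, and

$$\mathbb E\sum_{j\ge1}q_t(j)\big(\ell_j(g_t)-\tfrac14\big)\le\omega_t\,\mathbb E_t\ell(F^\circ)\le\mathcal E^\circ .$$

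If instead the algorithm certifies $\omega_t\le2\nu$, the left side is at most $8\Lambda\nu$.

**Averaging.** Let $\ell=\max_j\ell_j(f)$. Convexity of the losses and the regret bound in each cloud give

$$\mathbb E\big(\ell-\tfrac14\big)_+\le\mathcal E^\circ+9\Lambda\nu\le\mathcal E:=2e+4\Lambda\mu+13\Lambda\nu .$$

Consequently $\mathbb E[\ell\,\mathbf 1\{\ell\ge1/2\}]\le2\mathcal E$.

**Thresholding.** If $\ell<1/2$, then $|f(X_j)-\hat Y|<1/2$ for every $j$. In that case, every threshold in $[-\frac12,\frac12]$ labels the whole cloud $\hat Y$. Otherwise, a uniformly random threshold splits the cloud with probability at most $2\ell/\Lambda$.

So some threshold has inconsistency at most $4\mathcal E/\Lambda$. The empirical choice is within $\nu$ of this, by uniform convergence of the distribution functions of $\min_jf(X_j)$ and $\max_jf(X_j)$.

For any threshold in the interval, $h(X_0)\ne\hat Y$ implies $\ell\ge A/2\ge1/2$. Hence $\mathbb E[A\,\mathbf 1\{h(X_0)\ne\hat Y\}]\le4\mathcal E$. Since $4\mathcal E+\Lambda\nu\le8e+16\Lambda\xi$, this proves (2).

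**Contraction.** Lemma 3.2(c) and (2) give signs $s_\pm$ with

$$P(h(X_0)\ne s_Y)\le\frac{32e}{(c-1)\Lambda}+\frac{65\xi}{c-1}. \tag{5}$$

Under the hypotheses of (3), the right side equals $e/2+65\xi/(c-1)\le\pi/20$. If $s_y\ne y$ for some $y$, then

$$\pi\le P(Y\ne\hat Y)+P(\hat Y\ne h(X_0))+P(h(X_0)\ne s_Y)\le9.5\,e+\frac{1089\,\xi}{c-1}<\pi .$$

This is impossible, so $s_y=y$ for both classes, and (3) follows. ∎

### C.2 Proof of Theorem 3.6

The choice of $\nu$ gives

$$\frac\xi{c-1}\le0.007\,\varepsilon\le0.007\,\varepsilon_0\,\pi .$$

We take $\varepsilon_0$ small enough for the inequalities below and for the hypotheses of Lemma 3.1 and Theorem 3.5. The algorithm makes polynomially many randomized estimates, and their number does not depend on their failure probabilities. We may therefore assume that all of them succeed.

**Centering.** The accepted part of class $y$ has law at most $P_y/p$. By Lemma 3.2(a), its mean is within $C\ln(2/p)\le C'\ln M$ of the class mean. Polynomially many samples estimate it to within distance $1$.

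Suppose the two estimates are farther apart than a sufficiently large multiple of $\ln M$. Then the tail bound of Lemma 3.2(a) shows that their bisector has error at most $1/M\le\varepsilon$. Otherwise the translated data are centered.

We next show that some start has error at most $\pi/20$. Put $\pi_1=\min(p_0,1/100)$.

**Case 1: $\pi<\pi_1$.** The smaller class $y$ then has acceptance rate at least $p_0$. In its rare start, only rejected examples of class $y$ have wrong pseudo-labels, and they have weight $1$. So $e\le\pi$. For small $\varepsilon_0$, (5) and (2) give

$$P(h(X_0)\ne s_Y)\le p_0\pi/20,\qquad\mathbb E[A\,\mathbf 1\{h(X_0)\ne\hat Y\}]\le9\pi .$$

If $s_y\ne y$, counting accepted examples of class $y$ gives $p_0\pi\le p_0\pi/20+9\pi/\Lambda$. This is false, since $\Lambda\ge1280/p_0$.

If $s_{-y}\ne-y$, counting the other class gives $1-\pi\le\pi/20+9\pi$, which is also false. Hence $\mathrm{Err}(h)\le\pi/20$.

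**Case 2: $\pi\ge\pi_1$.** Write $\Gamma=\Gamma_{\sigma_0}$, $\lambda=40\Gamma/\pi_1^3$ and $\mathcal D(g)=\mathbb E\operatorname{Var}_Zg(X+\sigma_0Z)$. By Lemmas 3.1 and 3.4, some $g^*=\langle w,\phi\rangle$ with $\|w\|\le B$ satisfies

$$\mathbb E\big(g^*(X+\sigma_0Z)-Y\big)^2\le\zeta:=2\delta+8\big(\mu+e^{-\beta/\sigma_0^2}\big).$$

Because $\beta>1/8$, we have $\Gamma e^{-\beta/\sigma_0^2}\to0$ as $\sigma_0\to0$. Choose $\sigma_0$, and then $\delta$ and $\varepsilon_0$, so that $\lambda\zeta\le\pi_1/2$.

Then $\mathcal D(g^*)\le\zeta$ and $\operatorname{Var}g^*\ge(\sqrt{2\pi_1}-\sqrt\zeta)^2\ge\pi_1$. So the top eigenvalue of $\mathcal Q$ on the feature space is at least $\pi_1/(2B^2)$.

The features are bounded, and $\mathcal D(g)$ is half the mean squared difference of $g$ on two augmentations of one example. Polynomially many samples therefore estimate $\mathcal Q$ within $\pi_1/(8B^2)$ in Hilbert–Schmidt norm. The top empirical eigenfunction $g$, computed from the kernel matrix, then satisfies $\mathcal Q(g)>0$.

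Let $v$ be the average within-class variance of $g$, and let $\Delta$ be the absolute difference of its class means. By Lemma 3.2(b),

$$v\le\Gamma\mathcal D(g)<\frac\Gamma\lambda\operatorname{Var}g\le\frac\Gamma\lambda\Big(v+\frac{\Delta^2}4\Big).$$

It follows that $\Delta>0$ and $v\le\pi_1^3\Delta^2/80$.

The overall mean of $g$ lies between the class means, at distance at least $\pi_1\Delta$ from each. Since $\operatorname{Var}g\le\Delta^2$, its empirical estimate is within $\pi_1\Delta/2$ of it. By Chebyshev's inequality, one orientation of the thresholded classifier has error at most $4v/(\pi_1\Delta)^2\le\pi_1/20\le\pi/20$.

**Iteration.** From the good start, (3) shows that $\lceil\log_2(1/\nu)\rceil$ rounds reduce the error to

$$\nu+\frac{130\,\xi}{c-1}\le\frac{131\,\xi}{c-1}.$$

The last round preserves this bound, and by (2) its output has $D\le33\xi$. Each round takes polynomial time. Its output is evaluated without calling earlier classifiers, so evaluation time does not compound.

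**Selection.** The good output has error at most $\varepsilon\le p/10$. Its accuracy on each accepted class is therefore at least $0.9$, and it passes the test in step 4.

Estimate inconsistencies to within $\nu$ and accuracies to within $1/6$. The selected $h$ then has $D(h)\le34\xi$, and accuracy at least $1/2$ on each accepted class. By Lemma 3.2(c),

$$P(h(X_0)\ne s_Y)\le\frac{137\,\xi}{c-1}\le\varepsilon<\frac p2 .$$

If $s_y\ne y$, the correctly classified accepted examples of class $y$ would contribute at least $p/2$ to the left side. Hence $s_y=y$ for both classes, and $\mathrm{Err}(h)\le\varepsilon$. ∎

### C.3 Proof of Proposition 3.7

Let $k=\lfloor1/(c-1)\rfloor$, so that $k\ge1/(2(c-1))$ and $k\mu\le1/4$. On a line, put mass $\mu$ at each of the points $1,\dots,k$. Put mass $(1-k\mu)/2\ge3/8$ at each of $0$ and $k+1$. The filter accepts only these two endpoints, whose labels are $-1$ and $+1$ respectively.

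In the first instance, all interior points are positive. The model $F(x)=\operatorname{clip}(x-1)$ differs from the label only at the point $1$, which has mass $\mu$.

Each endpoint carries more than half of its class. So a set of positive class mass at most $1/2$ contains only interior atoms of the positive class. Its neighborhood gains the atom to the right of its rightmost atom, and hence grows by a factor of at least $1+1/k\ge c$. The negative class is a single atom and expands trivially.

The second instance is the mirror image, with all interior points negative. The two instances give identical observations and disagree on mass $k\mu$. Any learner therefore has expected error at least $k\mu/2\ge\mu/(4(c-1))$ on one of them. ∎
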